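# A Short Proof of the Oracle Property of Feasible Weighted *K*-Means when log *T* = *o*(*n*)

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Kao and Hwang (2025) cluster a panel of $n$ units and $T$ periods by $K$-means, weighted by the inverse of a banded estimate of the error covariance matrix. Their main theorem asserts that the feasible and infeasible objectives are uniformly close, that the centroids are consistent, and that the memberships have an oracle property. We give a short proof of all three conclusions. We keep their assumptions: independent units, well-conditioned and mixing errors, bounded and separated centroids, a positive definite kernel, and a bandwidth $B\to\infty$ with $B/T\to0$ and $B^2/n\to0$. Memberships are fixed or independent of the errors. We also require $\log T=o(n)$. This condition is missing from the printed theorem, but it is weaker than what the original proof uses, and we give a counterexample for every sequence of sample sizes that violates it. The proof needs neither spectral norm consistency of the covariance estimator nor exact classification in the first step.

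*JEL Classification:* C13, C23, C38

*Keywords:* Banding, Grouped fixed effects, $K$-means clustering, Oracle property

## 1 Introduction

$K$-means is a standard way to estimate latent groups in a panel. Bonhomme and Manresa (2015; hereafter BM) established its consistency and its oracle classification property when $n$ and $T$ both grow. Zhang, Kao and Hwang (2025; hereafter ZKH) account for serial dependence by running the method twice. The residuals from an unweighted run yield a banded covariance estimate, whose inverse weights the second run. The purpose of this paper is to give a short proof of their main result on this procedure, their Theorem 4.

The original proof has four stages. It obtains consistency with the true weight from a uniform approximation of the objective. It bounds the misclassification indicators over a neighborhood of the true centroids. It derives a spectral norm rate for the covariance estimate from exact first-step classification. Finally, it repeats the first two stages with the estimated weight.

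We carry out the clustering argument only once. After subtracting a term that does not depend on the parameters, the weight matrix enters the objective only through its action on differences of centroids, and these have bounded entries. One inequality then gives consistency and classification for any random weight that is accurate on such vectors. It covers the unweighted, infeasible and feasible estimators together. The required accuracy is an average over time, so it follows from moment bounds for single entries of the covariance estimate and a lower bound on its smallest eigenvalue.

The printed theorem needs one correction. Its only rate conditions are $B/T\to0$ and $B^2/n\to0$, where $B\to\infty$ is the bandwidth, and in that generality it is false. The original proof also uses $B^2\log T/n\to0$, when it sets the rate in its Lemma 3 equal to $o_p(1)$. We need only $\log T/n\to0$, and we show that this is necessary. Our proof therefore covers every sequence $(n,T,B)$ for which the printed theorem is true. We bypass the spectral norm rate in ZKH's Lemma 3 and make no claim about it.

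The closest earlier proofs are those of BM and ZKH. We keep their order of argument, from centroids to labels to memberships, and the two statistics by which they control each unit. Bounding the $K$-means error by a spectral norm, and classifying all points that satisfy a proximity condition, are ideas found in Kumar and Kannan (2010). Dzemski and Okui (2021) show that a small share of misclassified units need not harm the estimated centroids. Our eigenvalue bound combines the small-ball method of Koltchinskii and Mendelson (2015) with a decomposition of a tapered matrix into blocks, in the spirit of Cai et al. (2010). It removes estimated means by the standard device of differencing within pairs, e.g., Fonseca (2026). The commutator argument for the decay of an inverse matrix comes from Jaffard (1990) and Gröchenig and Klotz (2010).

Section 2 treats $K$-means with a general weight. Section 3 treats the feasible estimator, and Section 4 concludes. The Appendix contains all proofs.

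## 2 Asymptotics for *K*-means with a General Weight

The model is
$$y_i=\alpha^0_{g_0(i)}+v_i\in\mathbb R^T,\qquad i=1,\dots,n,$$
with a fixed, known number $G$ of groups and $\Sigma=\operatorname{var}(v_i)$. The centroids $\alpha^0_g$ may be random. The memberships $g_0(i)$ are fixed parameters, or are random and independent of the errors. ZKH also rely on this when they bound within-group means of the errors.

For $x,z\in\mathbb R^T$ and a symmetric matrix $W$, write
$$\langle x,z\rangle=x'z/T,\qquad |x|_T=\langle x,x\rangle^{1/2},\qquad Q_W(x)=\langle x,Wx\rangle .$$
We use $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Constants $C$ do not depend on $n,T,B$ or on the unit and date. "With probability approaching one" is abbreviated to w.p.a.1.

A weighted $K$-means estimator $(\hat\alpha,\hat g)$ is any minimizer of
$$F_W(\alpha,g)=\frac1n\sum_{i=1}^n Q_W(y_i-\alpha_{g(i)})\tag{1}$$
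over $\alpha\in\mathcal A^{GT}$ and all maps $g:\{1,\dots,n\}\to\{1,\dots,G\}$.

We compare $W$ with a reference matrix $\Omega=L'L$, for which there are two choices. Either $\Omega=\Sigma^{-1}$ and $L$ is its Cholesky factor, or $\Omega=L=I_T$. Fix one choice and put $\tau^0_g=L\alpha^0_g$ and $u_i=Lv_i$.

**Assumption 1** *The eigenvalues of $\Sigma$ lie in $[\epsilon,1/\epsilon]$ for a constant $\epsilon>0$.*

**Assumption 2** *(a) The set $\mathcal A\subset\mathbb R$ is compact, has diameter $R$, and contains every $\alpha^0_{gt}$. (b) The $v_i$ are i.i.d., with $Ev_{it}=0$ and $Ev_{it}^4\le M$.*

**Assumption 3** *(a) The size $n_g$ of group $g$ satisfies $n_g/n\to_p\pi_g>0$. (b) For $g\ne h$, $Q_\Omega(\alpha^0_g-\alpha^0_h)\to_p c_{gh}\ge c>0$.*

**Assumption 4** *The processes $\{u_{it}\}_t$ and $\{(\tau^0_{gt}-\tau^0_{ht})u_{it}\}_t$ have strong mixing coefficients at most $\exp(-ak^{d_1})$ at lag $k$, for constants $a,d_1>0$. Their moments of each order are bounded uniformly in $i,t,T$. The second process has mean zero.*

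With $\Omega=\Sigma^{-1}$, each assumption is implied by ZKH's assumption of the same number. ZKH impose three further conditions that we do not use: stretched exponential tails, mixing of $\{\tau^0_{gt}\}_t$, and a bound on $(n^2T)^{-1}\sum_{i,j,s,t}\operatorname{Cov}(v_{it}v_{jt},v_{is}v_{js})$.

Labels are identified only up to permutation, so let $\sigma(g)$ be an index $h$ that minimizes $Q_\Omega(\hat\alpha_h-\alpha^0_g)$. The properties to be proved are
$$\frac1n\sum_{i=1}^nQ_\Omega\big(\hat\alpha_{\hat g(i)}-\alpha^0_{g_0(i)}\big)=o_p(1),\tag{2}$$
$$\max_g Q_\Omega\big(\hat\alpha_{\sigma(g)}-\alpha^0_g\big)=o_p(1),\quad\text{and }\sigma\text{ is one-to-one w.p.a.1},\tag{3}$$
$$P\big(\hat g(i)\ne\sigma(g_0(i))\text{ for some }i\big)=o(1)+o(n/T^\delta)\quad\text{for every }\delta>0.\tag{4}$$

Call unit $i$ *regular* if
$$Q_\Omega(v_i)\le 2/\epsilon\quad\text{and}\quad\big|\langle v_i,\Omega(\alpha^0_g-\alpha^0_h)\rangle\big|\le c/4\ \text{ for all }g,h.\tag{5}$$
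This definition involves neither $W$ nor the estimator.

**Theorem 1** *Suppose that Assumptions 1–3 hold and $n,T\to\infty$. Let $W$ be a symmetric matrix, possibly depending on the data, such that*
$$\eta:=\sup_{d\in[-R,R]^T}|(W-\Omega)d|_T=o_p(1).\tag{6}$$

*(a) Any minimizer of (1) satisfies (2) and (3). Moreover, w.p.a.1, $\hat g(i)=\sigma(g_0(i))$ for all regular units $i$.*

*(b) If Assumption 4 also holds, then $\max_iP(i\text{ is not regular})=O(T^{-p})$ for every $p>0$, and (4) holds.*

Taking $W=\Omega=\Sigma^{-1}$ gives Theorems 1 and 2 of ZKH. Taking $W=\Omega=I_T$ gives what we need about the unweighted first step.

## 3 Weighted *K*-means with an Estimated Covariance Matrix

Let $\hat v_i$ be the residuals from a minimizer of (1) with $W=I_T$. For a kernel $K$ and a bandwidth $B$, define
$$\hat\Sigma=\frac1n\sum_{i=1}^n\hat v_i\hat v_i',\qquad \hat\Sigma_B=\Big[K\Big(\frac{s-t}{B}\Big)\hat\Sigma_{st}\Big]_{s,t},\qquad \hat W=\hat\Sigma_B^{-1}.$$
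The feasible estimator minimizes $F_{\hat W}$. If $\hat\Sigma_B$ is singular, $\hat W$ may be taken to be any symmetric matrix. The next two assumptions are again implied by those of ZKH.

**Assumption 5** *(a) $K$ is even and positive definite, vanishes outside $[-1,1]$, and has $K(0)=1$. For some $q\ge1$, $(1-K(x))/|x|^q$ has a finite limit at zero. (b) $\max_t\sum_s|s-t|^q|\Sigma_{st}|\le M$.*

**Assumption 6** *Assumptions 3 and 4 hold for $\Omega=I_T$ as well as for $\Omega=\Sigma^{-1}$.*

We let $n,T,B\to\infty$ with
$$B/T\to0,\qquad B^2/n\to0,\qquad (\log T)/n\to0.\tag{7}$$
The error in the weight is measured by
$$\eta_i=\sup\big\{|(\hat W-\Sigma^{-1})x|_T:\ |x_t|\le R+|v_{it}|\text{ for all }t\big\}.$$
This supremum covers both the cube in (6) and every possible residual $y_i-\alpha_{g(i)}$.

**Lemma 2** *Under Assumptions 1–6 and (7), $\hat\Sigma_B$ is positive definite w.p.a.1, and*
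$$\frac1n\sum_{i=1}^n\eta_i^2=O_p(\rho^2),\qquad\text{where }\ \rho=\frac B{\sqrt n}+\frac BT+\frac1B\to0.$$

Theorem 1 and Lemma 2 together give every conclusion of ZKH's Theorem 4, namely their equations (25)–(28).

**Theorem 3** *Under Assumptions 1–6 and (7),*
$$\sup_{\alpha,g}\big|F_{\hat W}(\alpha,g)-F_{\Sigma^{-1}}(\alpha,g)\big|=o_p(1),\tag{8}$$
*and the feasible estimator satisfies (2), (3) and (4) with $\Omega=\Sigma^{-1}$.*

The last condition in (7) cannot be weakened. If $T$ is exponentially large in $n$, there can be a date at which all $n$ errors are almost zero.

**Proposition 4** *Let $n,T\to\infty$ with $\limsup(\log T)/n>0$. Take any bandwidths and any kernel satisfying Assumption 5(a). Then there is a model satisfying all of ZKH's assumptions in which, w.p.a.1 along a subsequence, either $\hat\Sigma_B$ is singular or the supremum in (8) exceeds one.*

## 4 Conclusion

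Under Assumptions 1–4, weighted $K$-means is consistent and has the oracle property (4) whenever its weight is accurate on vectors with bounded entries. Under Assumptions 1–6 and (7), the inverse banded covariance estimate is such a weight. These two facts prove the main theorem of ZKH for exactly those sample sizes for which it is valid.

## 5 Appendix: Proofs

We use three textbook results. The first applies in particular to independent variables.

**Lemma 5 (Rosenthal's inequality; Doukhan, 1994, Section 1.4, Theorem 2)** *Let $Z_1,Z_2,\dots$ have mean zero and strong mixing coefficients at most $\exp(-ak^{d_1})$. For every even $p\ge2$ there is $C=C(p,a,d_1)$ such that every finite sum satisfies $\|\sum_tZ_t\|_p\le C(\sum_t\|Z_t\|_{p+1}^2)^{1/2}$.*

**Lemma 6 (Fejér–Riesz theorem; Grenander and Szegö, 1958, Chapter 1)** *Let $(\gamma_h)_{h\in\mathbb Z}$ be a real, even, positive semidefinite sequence that vanishes for $|h|>B$. Then $\gamma_h=\sum_jb_jb_{j+h}$ for a real sequence $(b_j)$ supported on $0\le j\le B$.*

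**Lemma 7 (Vapnik–Chervonenkis inequality; Devroye et al., 1996, Theorem 12.5 and Chapter 13)** *Take $m$ i.i.d. vectors in $\mathbb R^k$ and $\kappa>0$. Except with probability at most $8(m+1)^{k+1}e^{-m\kappa^2/32}$, the sample frequency of every closed half-space is within $\kappa$ of its probability.*

**Proof of Theorem 1.** For both choices of $\Omega$, the eigenvalues lie in $[\epsilon,1/\epsilon]$. For $z\in\mathcal A^T$, let $\ell_i(z)=Q_W(y_i-z)-Q_W(v_i)$. With $d=\alpha^0_{g_0(i)}-z\in[-R,R]^T$, we have $\ell_i(z)=\langle d+2v_i,Wd\rangle$. Hence
$$\big|\ell_i(z)-Q_\Omega(d)-2\langle v_i,\Omega d\rangle\big|\le\eta\,(R+2|v_i|_T).\tag{9}$$

*Centroids.* Put $S=n^{-1}\sum_iv_iv_i'$. By the Cauchy–Schwarz inequality, every $d\in[-R,R]^T$ satisfies
$$\frac1n\sum_i|\langle v_i,\Omega d\rangle|\le\frac{(d'\Omega S\Omega d)^{1/2}}{T}\le\frac R\epsilon\Big(\frac{\|S\|}T\Big)^{1/2}.$$
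The vectors $d_i=\alpha^0_{g_0(i)}-\hat\alpha_{\hat g(i)}$ take at most $G^2$ values. Also $\sum_i\ell_i(\hat\alpha_{\hat g(i)})\le0$, because the true parameters are a candidate in (1). Averaging (9) therefore gives
$$\frac1n\sum_iQ_\Omega(d_i)\le\frac{2G^2R}{\epsilon}\Big(\frac{\|S\|}T\Big)^{1/2}+\frac\eta n\sum_i(R+2|v_i|_T).$$
The first term is $o_p(1)$, since $\|\Sigma\|\le1/\epsilon$ and $E\|S-\Sigma\|^2\le\sum_{s,t}\operatorname{var}(S_{st})\le MT^2/n$. The second is $o_p(1)$, since $E|v_i|_T^2\le1/\epsilon$. This proves (2).

*Labels.* By the definition of $\sigma$,
$$\frac{n_g}n\,Q_\Omega(\hat\alpha_{\sigma(g)}-\alpha^0_g)\le\frac1n\sum_iQ_\Omega(d_i)=o_p(1).$$
With Assumption 3(a), this gives the first part of (3). The triangle inequality for the norm $Q_\Omega^{1/2}$ then gives $Q_\Omega(\hat\alpha_{\sigma(g)}-\hat\alpha_{\sigma(h)})\to_pc_{gh}>0$ for $g\neq h$. So $\sigma$ is one-to-one w.p.a.1.

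*Memberships.* Let $i$ be regular, so that $|v_i|_T\le\sqrt2/\epsilon$, and write $g=g_0(i)$. Apply (9) with $z=\hat\alpha_{\sigma(h)}$. By (3), $d$ is within $o_p(1)$ of $\alpha^0_g-\alpha^0_h$ in the norm $|\cdot|_T$. Setting $c_{gg}=0$, we get
$$\ell_i(\hat\alpha_{\sigma(h)})=c_{gh}+2\langle v_i,\Omega(\alpha^0_g-\alpha^0_h)\rangle+o_p(1),$$
uniformly over $h$ and regular $i$. This is $o_p(1)$ for $h=g$, and by (5) it is at least $c/2-o_p(1)$ for $h\ne g$. Since $\hat g(i)$ minimizes $k\mapsto\ell_i(\hat\alpha_k)$, part (a) follows.

*Irregular units.* The statistics in (5) are the time averages of $u_{it}^2$ and of $(\tau^0_{gt}-\tau^0_{ht})u_{it}$. Their means are $\operatorname{tr}(\Omega\Sigma)/T\le1/\epsilon$ and zero. By Lemma 5, their deviations from these means have $L^{2p}$ norm $O(T^{-1/2})$ for every integer $p\ge1$. Markov's inequality gives $P(i\text{ is not regular})=O(T^{-p})$, uniformly in $i$. By (a), the probability in (4) is at most $o(1)+O(nT^{-p})$. Take $p>\delta$. ■

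**Proof of Lemma 2.** Apply Theorem 1 with $W=\Omega=I_T$ to the first-step estimator, denoted here by $(\hat\alpha,\hat g)$. Let $J_i$ indicate that unit $i$ is not regular for this choice. Then $\|J_i\|_p=O(1/T)$ for every $p$, and so $n^{-1}\sum_iJ_i=o_p(1)$. Hence there is an event $\mathcal E$ with $P(\mathcal E)\to1$ on which, after relabeling, every regular unit is correctly classified and every estimated group $g$ has at least $\pi_gn/2$ members. By Assumption 6, $\{v_{it}\}_t$ is mixing and has bounded moments of every order.

*Step 1: entries of $\hat\Sigma_B$.* On $\mathcal E$, $\hat\alpha_{gt}$ is a point of $\mathcal A$ nearest to the mean $\bar y_{gt}$ of estimated group $g$. Therefore $|\hat\alpha_{gt}-\alpha^0_{gt}|\le2|\bar y_{gt}-\alpha^0_{gt}|$. The estimated and true groups differ only in irregular units, and $|\hat v_{it}-v_{it}|\le R$ always. Thus, on $\mathcal E$,
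$$|\hat v_{it}-v_{it}|\le RJ_i+\frac Cn\Big|\sum_{j:\,g_0(j)=g_0(i)}v_{jt}\Big|+\frac Cn\sum_{j}J_j(R+|v_{jt}|).$$
The right side has $L^8$ norm at most $C(n^{-1/2}+T^{-1})$. For the middle term this is Lemma 5, applied conditionally on $g_0$, and for the last it is Hölder's inequality.

Now write $\hat v_{is}\hat v_{it}-v_{is}v_{it}=(\hat v_{is}-v_{is})\hat v_{it}+v_{is}(\hat v_{it}-v_{it})$, and note that $\|S_{st}-\Sigma_{st}\|_4\le Cn^{-1/2}$ by Lemma 5. Hölder's inequality gives
$$\|1_{\mathcal E}(\hat\Sigma_{st}-\Sigma_{st})\|_4\le C(n^{-1/2}+T^{-1}).$$
With $K_{st}=K((s-t)/B)$, the matrix $\Delta=\hat\Sigma_B-\Sigma$ has entries $K_{st}(\hat\Sigma_{st}-\Sigma_{st})-(1-K_{st})\Sigma_{st}$. Each row has at most $2B+1$ nonzero $K_{st}$. Assumption 5(a) implies $|K|\le1$ and $|1-K(x)|\le C|x|$. With Assumption 5(b), we obtain
$$\max_t\sum_s\|1_{\mathcal E}\Delta_{ts}\|_4\le C\rho.\tag{10}$$

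*Step 2: the smallest eigenvalue.* Call $x\in\mathbb R^T$ *local* if it is supported in one of the $T$ windows $[t,t+B]$, $t=1,\dots,T$. Apply Lemma 6 to $\gamma_h=K(h/B)$. For any $x$ and $j\in\mathbb Z$, the vector with entries $x^{(j)}_t=b_{t-j}x_t$ is local, and
$$x'\hat\Sigma_Bx=\sum_jx^{(j)\prime}\,\hat\Sigma\,x^{(j)},\qquad\|x\|^2=\sum_j\|x^{(j)}\|^2.\tag{11}$$
So it suffices to bound $x'\hat\Sigma x$ from below for local $x$ with $\|x\|=1$.

Given $g_0$, form $m\ge(n-G)/2$ disjoint pairs $(i,j)$ of units from the same true group. The differences $w=v_i-v_j$ are i.i.d. and symmetric. For $\|x\|=1$, the variable $Z=(x'w)^2$ has $EZ\ge2\epsilon$, and $EZ^2\le C$ by Lemma 5. The Paley–Zygmund inequality $P(Z\ge EZ/2)\ge(EZ)^2/(4EZ^2)$ and symmetry give $P(x'w\ge\sqrt\epsilon)\ge3\kappa$ for a constant $\kappa>0$.

Apply Lemma 7 in each window. Every local unit vector $x$ then has $x'w\ge\sqrt\epsilon$ for at least $2\kappa m$ pairs, except on an event of probability at most
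$$8T(m+1)^{B+2}e^{-m\kappa^2/32}.$$
This tends to zero, because $\log T=o(n)$ and $B=o(\sqrt n)$. Moreover, w.p.a.1, at most $\kappa m$ pairs contain an irregular unit. On $\mathcal E$, all other pairs have $\hat v_i-\hat v_j=w$, and so $(x'\hat v_i)^2+(x'\hat v_j)^2\ge(x'w)^2/2$. Hence $x'\hat\Sigma x\ge\kappa m\epsilon/(2n)$. By (11), the event
$$\mathcal E'=\mathcal E\cap\{\lambda_{\min}(\hat\Sigma_B)\ge\kappa\epsilon/6\}$$
has probability tending to one.

*Step 3: inversion.* Now let $\Omega=\Sigma^{-1}$ and $D=\operatorname{diag}(1,\dots,T)$. By Assumption 5(b), the absolute row and column sums of $\Sigma D-D\Sigma$ are at most $M$, and hence so is its spectral norm. Thus $D\Omega-\Omega D=\Omega(\Sigma D-D\Sigma)\Omega$ has norm at most $M/\epsilon^2$. In particular, each of its rows satisfies $\sum_k(s-k)^2\Omega_{sk}^2\le C$. Since $\Omega_{ss}\le1/\epsilon$ and $\sum_{k\ne s}(s-k)^{-2}\le4$, the Cauchy–Schwarz inequality gives $\sum_k|\Omega_{sk}|\le C$.

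It follows that $\zeta_{is}=\sum_k|\Omega_{sk}|(R+|v_{ik}|)$ has $\|\zeta_{is}\|_4\le C$. This variable bounds $|(\Omega x)_s|$ for every $x$ in the definition of $\eta_i$. On $\mathcal E'$ we have $\hat W-\Omega=-\hat W\Delta\Omega$ and $\|\hat W\|\le C$, so
$$\eta_i^2\le\frac CT\sum_t\Big(\sum_s|\Delta_{ts}|\,\zeta_{is}\Big)^2.$$
By the inequalities of Minkowski and Hölder and by (10),
$$E[1_{\mathcal E'}\eta_i^2]\le C\max_t\Big(\sum_s\|1_{\mathcal E}\Delta_{ts}\|_4\,\|\zeta_{is}\|_4\Big)^2\le C\rho^2.$$
Average over $i$ and apply Markov's inequality. ■

**Proof of Theorem 3.** The supremum in (8) is at most $n^{-1}\sum_i\eta_i(R+|v_i|_T)$. This is $O_p(\rho)$ by Lemma 2 and the Cauchy–Schwarz inequality. For $W=\hat W$ and $\Omega=\Sigma^{-1}$, we also have $\eta\le\min_i\eta_i=O_p(\rho)$. Theorem 1 now gives (2)–(4). ■

**Proof of Proposition 4.** Pass to a subsequence with $\log T\ge2\theta n$ for some $\theta>0$. Take $\mathcal A=[-1,1]$ and two groups whose sizes differ by at most one. Let $\alpha^0_{1t}=0$ and $\alpha^0_{2t}=1\{t\text{ odd}\}$. Let $v_{it}=\xi_{it}+2^{-t}U_{it}$, where all $\xi_{it}$ and $U_{it}$ are independent, $U_{it}$ is uniform on $[-1,1]$, and $\xi_{it}$ is symmetric on $\{-1,0,1\}$ with $P(\xi_{it}=0)=e^{-\theta}$.

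The errors are bounded and independent over $i$ and $t$, and their variances decrease to $1-e^{-\theta}>0$. The centroids are nonrandom. Their separation $c_{12}$ equals $1/2$ for $\Omega=I_T$ and $1/(2-2e^{-\theta})$ for $\Omega=\Sigma^{-1}$. So Assumptions 1–6 hold, as do the three further conditions of ZKH.

At each date, independently, all $\xi_{it}$ vanish with probability $e^{-\theta n}\ge T^{-1/2}$. Thus, w.p.a.1, this happens at some even $t>T/2$. At that date the first step fits at least as well as zero centroids, so
$$(\hat\Sigma_B)_{tt}\le\frac1n\sum_iy_{it}^2\le4^{-t}\le2^{-T}.$$
If $\hat\Sigma_B$ is invertible, it is positive definite by (11), and $\hat W_{tt}\ge1/(\hat\Sigma_B)_{tt}\ge2^T$. With $e_t$ the $t$-th coordinate vector, $Q_{\hat W}(y_i-e_t)+Q_{\hat W}(y_i+e_t)\ge2\hat W_{tt}/T$. Setting both centroids to $e_t$, or both to $-e_t$, therefore gives $F_{\hat W}\ge2^T/T$ for one of the two signs. Since $F_{\Sigma^{-1}}$ is bounded, the supremum in (8) exceeds one for large $T$. ■
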